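# When Surface Area Acts as Angular Capacity: A Sharp Identifiability Window for Arbitrary Geometry

Claude

*Autonomous unpublished manuscript*

| | Wang and Miller [1] | This paper |
|---|---|---|
| Wrong geometry | one fixed candidate, analyzed as a parallel plane | all opaque candidates of area at most $m$, with any self-occlusion |
| Parallax | linearized, along one great circle | exact, over a two-dimensional aperture |
| Loss floor | an unspecified $c_0>0$ | order $m^{-2}$, attained |
| Window | $A(L)<c_0$ and $L\lesssim k\Delta$ | $m^{1/s}\lesssim L+1\lesssim k\Delta/m$, both ends sharp |

**Table 1. The identifiability window for one color channel.** Here $L$ is the spherical-harmonic degree, $k$ the texture frequency, $\Delta$ the depth error, $s$ the angular smoothness of the scene, and $A(L)$ the best loss on the true surface.

## Abstract

Can a bound on the spherical-harmonic degree exclude every wrong surface? Wang and Miller gave a window of degrees in which the true surface fits the images better than a given misaligned one. We prove a window that holds simultaneously for all opaque geometries of area at most $m$, with exact parallax and a curved true surface. For texture that is spread over $d$ color channels, every misaligned candidate has loss at least of order $m^{-2/d}$ while $m(L+1)\lesssim k\Delta$. This floor is optimal for every such scene, because a matte self-occluding billboard attains it at any depth. For a sinusoidal texture, both ends of the window are also optimal in order. The lower bound comes from a depth-recovery inequality valid for every candidate. That inequality extends to alpha-composited Gaussians once the color variance along rays is added to the loss, and it is false without this term.

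## 1 Introduction

3D Gaussian Splatting (3DGS) [2] fits geometry and view-dependent color together, so accurate images need not imply an accurate shape. Wang and Miller [1] studied this ambiguity in a first-hit model. A depth error $\Delta$ turns texture of frequency $k$ into an angular signal of frequency about $k\Delta$. Their main theorem says that a misaligned surface therefore has loss at least some $c_0>0$ until the spherical-harmonic (SH) degree $L$ reaches this order.

That theorem compares the true surface with one candidate. Its derivation uses parallel planes, the approximation $\tan\alpha\approx\alpha$, and orthogonality on a full circle of directions. A recovery guarantee must exclude all candidates together. These include candidates that hide parts of themselves, so that each point is seen from a small, irregular set of directions.

We determine what happens over this whole class. The missing parameter is the area of the candidate. Our contributions are:

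- **A uniform window.** We prove a loss floor for all misaligned geometries of bounded area (Theorem 1(i)). We also bound the depth error of every reconstruction that fits about as well as the truth (Corollary 1).
- **Matching constructions.** The floor and both ends of the window have optimal order (Theorem 1(ii)–(iv)). In particular, without a geometric constraint there is no positive floor, even at $L=0$.
- **The exact floor without self-occlusion.** For a single sheet and a sinusoid of amplitude $a$, the loss tends to $a^2/2$ (Proposition 4).
- **Alpha compositing.** The recovery bound holds for translucent anisotropic Gaussians in any blending order, with one necessary extra term (Theorem 2).

**Scope.** We study population losses for ray distributions with a bounded density. The statements concern one visible patch. The lower bounds use nothing about the rest of the scene, so they apply patch by patch to a general capture.

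## 2 Related Work

**Plenoptic bandwidth.** The conversion of depth error into angular frequency is classical [3, 4, 5]. Its use as an identifiability criterion, the first-hit formulation, and the upper bound for the true surface are due to [1].

**Shape–radiance ambiguity.** Exact uniqueness for Lambertian scenes is studied in [6, 7], and the ambiguity caused by view-dependent color in [8]. Zhou [9] treats emission–absorption volumes with SH sources. That work proves local density stability near smooth reference fields, constructs exact ambiguities, and revisits planar parallax in an appendix. Our bounds concern surface location and do not require the candidate to be near the truth. The loss in Theorem 2 is the squared-error form of the radiance field loss of Zhang et al. [10].

**Prescribed shadows and quantization.** Layered displays use attenuation to create view dependence [11]. In geometric measure theory, the same idea appears in Davies' covering theorem [12] and Falconer's digital sundial [13]. Our constructions use Davies' theorem and variants of the binary-digit description of Perron trees [14, 15]. The rate $m^{-2/d}$ is that of vector quantization [16]. We show that it governs the loss of wrong geometry, with area in place of codebook size.

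## 3 Background and Motivation

Let $\mathcal V_L$ be the span of the real spherical harmonics of degree at most $L$. Equivalently, it consists of the polynomials of degree at most $L$ restricted to $\mathbb S^2$. In the first-hit model, a ray takes its color from the first point it meets, and each channel of that color lies in $\mathcal V_L$.

This restriction controls only one source of view dependence. A row of slats painted black on the left and white on the right changes color with the viewpoint, although it has $L=0$.

A heuristic count suggests how far this can go. A geometry of area $m$ offers a typical ray about $m$ points, and occlusion selects one of them. If it selects by color, the geometry acts as an $m$-level quantizer. If it selects by direction, each point serves a fraction $1/m$ of the aperture, which multiplies the effective degree by $m$. We prove that both effects can be realized and that together they set the window.

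## 4 Setup and the Ray-Counting Principle

### 4.1 Scenes, Rays, and Error Curves

Write points as $p=(p',z)\in\mathbb R^2\times\mathbb R$. The true surface $S$ is the graph of a $\kappa$-Lipschitz function $f:\mathbb R^2\to[-H/2,H/2]$. Rays start at $z=-H$ and have direction
$$\hat v=\frac{(v,1)}{\sqrt{1+|v|^2}},\qquad v\in K=\{|v|\le V\},\qquad V>0,\quad \kappa V<1 .$$
We regard functions of $\hat v$ as functions of the slope $v$. Each ray meets $S$ once, at a point $(u,f(u))$, and we denote the ray by $\ell(u,v)$. The training distribution $\mathbb P$ has a bounded density $\rho(u,v)$ supported in $\Omega\times K$, with $\Omega$ bounded. The observed color is $I^*(u,v)\in[0,1]^d$.

A *candidate* is a compact, countably 2-rectifiable set $U\subset\{|z|<H\}$ of finite area $|U|$. Any finite union of triangles in this region qualifies. An appearance is a Borel function $g$ with $g(p,\cdot)\in\mathcal V_L^d$. We assume no bound on $g$ and no spatial regularity.

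A ray that first meets $U$ at $p$, with depth $z_U$, receives the color $I=g(p,v)$. Rays that miss $U$ receive any fixed background. Following [1], set
$$\mathcal J(U,g)=\mathbb E|I-I^*|^2,\qquad B_U(L)=\inf_g\mathcal J(U,g),\qquad A(L)=\inf_g\mathcal J(S,g).$$

Positive constants $c,C,m_0$ depend only on $\kappa,V,H,\Omega,\sup\rho,d$ and the parameters $s,M,\Lambda$ below. They never depend on $k,\Delta,L,m,\beta$ or $U$.

### 4.2 Counting Rays Through Candidate Points

The pointwise projection principle of [1] requires knowing which directions see each point. We avoid this by counting every crossing, whether visible or not. For $p\notin S$, put
$$D(p)=|z-f(p')|,\qquad Z_p(u)=z-f(u),\qquad v_p(u)=\frac{p'-u}{Z_p(u)} .$$
Thus $v_p(u)$ is the slope of the line through $p$ and $(u,f(u))$. Integrands involving $v_p$ are set to zero where $Z_p=0$.

**Proposition 1 (Ray counting).** *Let $n_p$ be the unit normal of $U$. For Borel $F\ge0$,*
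$$\mathbb E\sum_{p\in(U\setminus S)\cap\ell(u,v)}F(p,u)=\int_{U\setminus S}\int F(p,u)\,W_p(u)\,du\,d\mathcal H^2(p),$$
*where*
$$W_p(u)=\frac{\rho(u,v_p(u))\,|n_p\cdot(v_p(u),1)|}{Z_p(u)^2}.$$

Proofs not given in the main text are in the supplementary material.

## 5 The True Surface: The Exact Order of Decay

**Assumption 1 (Smooth residual).** We have $I^*(u,v)=T(u)+R(u,v)$. For some $s>0$ and every $u$, the residual satisfies $\|R(u,\cdot)\|_{H^s(\mathbb S^2)}\le M$ and is $M$-Lipschitz in $v$.

The Sobolev bound is the assumption of [1]. For $s>2$ it implies the Lipschitz bound, after enlarging $M$.

Our test scene is the *sinusoidal wall*. It has $d=1$, $f=0$, $\mathbb P$ uniform on $[0,1]^2\times K$, and $T(u)=\frac12+\frac14\sin ku_1$ with $k\ge2\pi$.

**Proposition 2 (True-surface error).** *Under Assumption 1, $A(L)\le C(L+1)^{-2s}$. Conversely, let $s>2$. For each $L$, the sinusoidal wall admits a residual $R=R(v)$ that satisfies Assumption 1 with $M=1$ and has $A(L)\ge c(L+1)^{-2s}$.*

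The upper bound is from [1]. The converse will locate the lower end of the window.

## 6 The Misaligned Surface: What Occlusion Can and Cannot Do

### 6.1 Formalizing Texture and Misalignment

Divide the $u$-plane into square *cells* $Q$ of side $2\pi/k$.

**Assumption 2 (Color spread).** There is a Borel *textured set* $G\subset\mathbb R^2$ such that, for every cell $Q$, slope $v\in K$, color $\chi$ and radius $\delta>0$,
$$\big|\{u\in Q\cap G:\ |I^*(u,v)-\chi|\le\delta\}\big|\le\Lambda\,\delta^d\,|Q| .$$

No periodicity or spatial smoothness is required. If only one channel is spread, the lower bounds apply to that channel with $d=1$.

For example, take $T=\frac12+a\sin ku_1$ and $|\partial_{u_1}R|\le\lambda ak$ with $\lambda<1$. Let $G=\{|\cos ku_1|\ge(1+\lambda)/2\}$. Each row of a cell meets $G$ in at most three intervals. On each of them, $I^*$ is monotone with slope at least $(1-\lambda)ak/2$ in absolute value. Hence Assumption 2 holds with $\Lambda=2/((1-\lambda)a)$. On the sinusoidal wall with $R=R(v)$, we may take $\lambda=0$, and then $\mathbb P(u\in G)\ge1/3$.

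We measure misalignment by
$$\beta_U(\Delta)=\mathbb P\big(u\in G,\ \text{the ray hits }U,\ |z_U-f(u)|\ge\Delta\big).$$

### 6.2 One Wrong Point Explains Few Rays

Fix $V'>V$ with $\kappa V'<1$, and let $\Omega_p=\{u:Z_p(u)\ne0,\ |v_p(u)|\le V'\}$.

**Lemma 1 (Exact parallax).** *On $\Omega_p$ we have $D(p)/2\le|Z_p|\le D(p)/(1-\kappa V')$. If $u'\in\Omega_p$ and $Z_p(u)\neq0$, then*
$$(1-\kappa V')|u-u'|\le|Z_p(u)|\,|v_p(u)-v_p(u')|\le2|u-u'| .$$

Seen from $p$, a cell therefore subtends an angle of order $1/(kD(p))$. On most regions this small, an SH function of low degree is nearly constant. Write $\bar h$ for $h$ with each channel clipped to $[0,1]$.

**Lemma 2 (Mean oscillation).** *For $h\in\mathcal V_L^d$ and $\theta>0$,*
$$\int_{|v|\le V'}\operatorname{osc}\big(\bar h;B(v,\theta)\big)\,dv\le CL\theta .$$

A nearly constant color can match only a small part of a textured cell.

**Lemma 3 (Matching bound).** *Under Assumptions 1 and 2, for $p\notin S$, $h\in\mathcal V_L^d$ and $\delta>0$,*
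$$\int_G\mathbf 1\big\{|I^*(u,v_p(u))-h(v_p(u))|\le\delta\big\}\frac{\rho(u,v_p(u))}{Z_p(u)^2}\,du\le C\Big(\delta^d+\frac{L+1}{kD(p)}\Big).$$

### 6.3 The Lower Bound for All Geometries

**Proposition 3 (Depth recovery).** *Under Assumptions 1 and 2, every pair $(U,g)$ with $|U|\le m$ satisfies, for all $\Delta>0$,*
$$\beta_U(\Delta)\le C\big(m^2\,\mathcal J(U,g)^d\big)^{1/(d+2)}+C\,\frac{m(L+1)}{k\Delta}.\tag{1}$$

*Proof.* The rays with $|I-I^*|>\delta$ have probability at most $\mathcal J/\delta^2$. Every other ray counted by $\beta_U(\Delta)$ crosses a point $p\in U$ whose color matches $I^*$ within $\delta$. By Lemma 1, this point has $D(p)\ge c\Delta$. Proposition 1 and Lemma 3 give
$$\beta_U(\Delta)\le\frac{\mathcal J}{\delta^2}+Cm\Big(\delta^d+\frac{L+1}{k\Delta}\Big).$$
Take $\delta^{d+2}=\mathcal J/m$, or let $\delta\to0$ if $\mathcal J=0$. ∎

Call $U$ a *single sheet* if almost every training ray meets it at most once. For such candidates, Assumption 2 is unnecessary and the floor is explicit.

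**Proposition 4 (Single sheets).** *Suppose Assumption 1 holds, $\rho$ is Lipschitz on $\mathbb R^4$, and $U$ is a single sheet. Define $\beta_U$ with $G=\mathbb R^2$. For a Lipschitz function $\varphi:[-1,1]^d\to[0,\infty)$, put*
$$\varphi_0=\inf_{Q,\ v\in K,\ \chi\in[0,1]^d}\ \frac1{|Q|}\int_Q\varphi(I^*(u,v)-\chi)\,du .$$
*Then, with $C$ depending also on $\varphi$ and the Lipschitz constant of $\rho$,*
$$\mathbb E\,\varphi(I^*-\bar I)\ge\varphi_0\,\beta_U(\Delta)-C\,\frac{|U|(L+1)}{k\Delta}.$$

For $I^*=\frac12+a\sin ku_1$ and $\varphi(x)=x^2$, we get $\varphi_0=a^2/2$. Constant gray has loss $a^2/2+O(1/k)$. Hence every single sheet with $\beta_U(\Delta)=1$ satisfies
$$B_U(L)=\frac{a^2}2+O\Big(\frac{|U|(L+1)}{k\Delta}+\frac1k\Big).$$

Now add to this sinusoid any measurable residual bounded by $\lambda a$ with $\lambda<1$, as in [1]. Apply the proposition to the sinusoid alone, with $\varphi(x)=(|x|-\lambda a)_+^2$. Its left side is at most the loss for the perturbed scene, and $\varphi_0>0$. This gives the floor of [1] for curved sheets, with no linearization or integer-frequency condition.

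### 6.4 Billboards That Attain the Bound

A *slab* is a nonempty set $\{z_1<z<z_2\}\subset\{|z|<H\}$. Fix a square $Y\subset\mathbb R^2$ containing $p'$ for every point $p$ of a training ray with $|z|\le H$. Our tool is a random relative of the digital sundial [13].

**Lemma 4 (Selective screen).** *Fix a measurable set $E$ of training rays, a slab, and $\varepsilon>0$. There is a random finite union of horizontal squares in the slab, of area at most $2|Y|$, such that the probability $\pi(\ell)$ that $\ell$ misses it satisfies*
$$\int\big|\pi(\ell)-e^{-2\cdot\mathbf 1_E(\ell)}\big|\,d\mathbb P(\ell)\le\varepsilon .$$

Stacking such screens sorts the rays by color.

**Proposition 5 (Matte billboards).** *Fix any measurable $I^*$ with values in $[0,1]^d$, any slab, and $m\ge m_0$. There is a finite union $U$ of squares in the slab that meets every training ray and has $|U|\le m$ and $B_U(0)\le Cm^{-2/d}$.*

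A two-valued texture is even easier to imitate. Screens for one color, stacked in front of a sheet of the other, give loss at most $Ce^{-cm}$. A square wave contains a sinusoidal component, so the texture assumption of [1] cannot replace Assumption 2 in Proposition 3.

A second construction sorts the rays by direction.

**Proposition 6 (Area multiplies angular capacity).** *Consider the sinusoidal wall with $R=0$. Let $m\ge m_0$, $0<\Delta\le H/2$ and $L\ge0$. There is a finite union $U$ of rectangles in $\{-2\Delta<z<-\Delta\}$ that meets every training ray and has $|U|\le m$ and*
$$B_U(L)\le C\exp\big(Ck\Delta/m-cL\big).$$

## 7 Putting It Together: The Sharp Window

**Theorem 1 (Uniform identifiability window).** *Suppose Assumptions 1 and 2 hold. Let $m,\Delta,\beta>0$, and let $\mathcal U$ be the class of all candidates with $|U|\le m$ and $\beta_U(\Delta)\ge\beta$.*

*(i) If $L+1\le c\beta k\Delta/m$, then*
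$$\inf_{U\in\mathcal U}B_U(L)\ge c\,\beta\,(\beta/m)^{2/d}.$$
*Consequently, $A(L)<\inf_{U\in\mathcal U}B_U(L)$ throughout the window*
$$C\beta^{-1/(2s)}\,(m/\beta)^{1/(ds)}\ \le\ L+1\ \le\ c\,\beta k\Delta/m .\tag{2}$$

*For the remaining parts, let $m\ge m_0$, $\Delta\le H/4$ and $\beta\le\mathbb P(u\in G)$.*

*(ii) For every scene and every $L$, $\ \inf_{U\in\mathcal U}B_U(L)\le Cm^{-2/d}$.*

*(iii) For the sinusoidal wall with $R=0$, if $L\ge Ck\Delta/m$, then $\inf_{U\in\mathcal U}B_U(L)\le Ce^{-cL}$.*

*(iv) If $s>2$ and $L+1\le cm^{1/s}$, the sinusoidal wall admits a residual with $M=1$ for which some $U\in\mathcal U$ has $B_U(L)<A(L)$.*

*Proof.* Under the condition in (i), the last term of (1) is at most $\beta/2$. Hence $m^2\mathcal J^d\ge c\beta^{d+2}$, which is the stated floor. Comparison with the upper bound in Proposition 2 gives (2).

Part (ii) is Proposition 5 in the slab $\{-H<z<-3H/4\}$, together with $B_U(L)\le B_U(0)$. Part (iii) follows from Proposition 6. For (iv), take the residual from Proposition 2 and compare $A(L)\ge c(L+1)^{-2s}$ with (ii). ∎

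For fixed $\beta$, parts (i) and (ii) show that the best wrong geometry has loss of exact order $m^{-2/d}$ whenever $m(L+1)\lesssim k\Delta$. In one channel there are three regimes:

- Below order $m^{1/s}$, a matte billboard can fit strictly better than the true surface.
- Between orders $m^{1/s}$ and $k\Delta/m$, the true surface beats every member of $\mathcal U$.
- Above order $k\Delta/m$, the loss of a billboard can be exponentially small in $L$. For $L\ge m^{1/s}$ this is $o(m^{-2})$ as $m\to\infty$, so the floor in (i) does not extend further.

The window is therefore nonempty when $k\Delta\gtrsim m^{1+1/s}$. Inserting Proposition 2 into (1) also gives a guarantee for fitted models.

**Corollary 1 (Recovery).** *Under Assumptions 1 and 2, any reconstruction with $|U|\le m$ and $\mathcal J(U,g)\le2A(L)$ satisfies*
$$\beta_U(\Delta)\le C\Big(\frac{m}{(L+1)^{ds}}\Big)^{2/(d+2)}+C\,\frac{m(L+1)}{k\Delta}\qquad\text{for all }\Delta>0 .$$

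## 8 Beyond the First Hit

Consider finitely many Gaussians with centers $\mu_i=(\mu_i',z_i)$, covariances $\Sigma_i$, opacities $o_i\in[0,1]$ and colors $h_i\in\mathcal V_L^d$. Let $r_i^2$ be the largest eigenvalue of $\Sigma_i$. As in ray-based Gaussian rendering [17], colors are evaluated in the ray direction and
$$\alpha_i(\ell)=o_i\max_{p\in\ell}\exp\big(-\tfrac12(p-\mu_i)^{\top}\Sigma_i^{-1}(p-\mu_i)\big).$$
The compositing weights are $w_i=\alpha_i\prod_{j\text{ before }i}(1-\alpha_j)$, in any measurable, ray-dependent order. A background $h_0$ receives the remaining weight $w_0$. Put
$$I=\sum_{i\ge0}w_ih_i,\qquad \mathcal J=\mathbb E|I-I^*|^2,\qquad \mathrm{Var}=\mathbb E\sum_{i\ge0}w_i|h_i-I|^2 .$$

**Theorem 2 (Alpha compositing).** *Under Assumptions 1 and 2, if $\sum_io_ir_i^2\le m$, then*
$$\mathbb E\Big[\mathbf 1_G(u)\sum_{i\ge1:\ |z_i-f(u)|\ge\Delta}w_i\Big]\le C\big(m^2(\mathcal J+\mathrm{Var})^d\big)^{1/(d+2)}+C\,\frac{m(L+1)}{k\Delta}.$$
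*The inequality is false if $\mathrm{Var}$ is omitted, even for the sinusoidal wall at $L=0$.*

The left side is the compositing weight that textured rays give to Gaussians at the wrong depth. The quantities $m$, $\mathcal J$ and $\mathrm{Var}$ are determined by the model and the images, without ground-truth geometry.

## 9 Conclusion & Discussion

Limiting the SH degree identifies the surface only in combination with a limit on geometry. Area is such a limit, and we have found the order at which it trades against angular capacity. For translucent Gaussians, a guarantee follows from controlling the degree, the opacity-weighted cross-section, and the color variance along rays.

**Limitations.** Theorem 1 is sharp up to constants for fixed $\beta$, and we prove sharpness of the window's ends only for $d=1$. Our billboards have controlled area but may have very many facets. We do not claim that gradient descent finds them. A bound on the number of primitives could give a larger floor. Finite camera sets are not covered.

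## References

1. S. Wang, D. Miller. When 3D Gaussian Splatting recovers real surfaces. arXiv:2608.30054 (2026).
2. B. Kerbl, G. Kopanas, T. Leimkühler, G. Drettakis. 3D Gaussian Splatting for real-time radiance field rendering. ACM Trans. Graph. 42 (2023).
3. J.-X. Chai, X. Tong, S.-C. Chan, H.-Y. Shum. Plenoptic sampling. SIGGRAPH (2000).
4. M. N. Do, D. Marchand-Maillet, M. Vetterli. On the bandwidth of the plenoptic function. IEEE Trans. Image Process. 21 (2012).
5. C. Gilliam, P. L. Dragotti, M. Brookes. A closed-form expression for the bandwidth of the plenoptic function under finite field of view constraints. ICIP (2010).
6. K. N. Kutulakos, S. M. Seitz. A theory of shape by space carving. Int. J. Comput. Vis. 38 (2000).
7. S. Baker, T. Sim, T. Kanade. When is the shape of a scene unique given its light-field: a fundamental theorem of 3D vision? IEEE Trans. Pattern Anal. Mach. Intell. 25 (2003).
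8. K. Zhang, G. Riegler, N. Snavely, V. Koltun. NeRF++: analyzing and improving neural radiance fields. arXiv:2010.07492 (2020).
9. J. Zhou. Appearance compensation in volume rendering. arXiv:2610.15030 (2026).
10. Z. Zhang et al. Radiance surfaces: optimizing surface representations with a 5D radiance field loss. arXiv:2501.18627 (2025).
11. G. Wetzstein, D. Lanman, M. Hirsch, R. Raskar. Tensor displays. ACM Trans. Graph. 31 (2012).
12. R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. Proc. Cambridge Philos. Soc. 48 (1952).
13. K. J. Falconer. Sets with prescribed projections and Nikodym sets. Proc. London Math. Soc. 53 (1986).
14. E. Sawyer. Families of plane curves having translates in a set of measure zero. Mathematika 34 (1987).
15. U. Keich. On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. Bull. London Math. Soc. 31 (1999).
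16. P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Inform. Theory 28 (1982).
17. N. Moenne-Loccoz et al. 3D Gaussian ray tracing: fast tracing of particle scenes. ACM Trans. Graph. 43 (2024).
18. R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159 (1993).

# Supplementary Material

Besides standard analysis, we use two published results.

- **Wongkew [18], planar case.** Let $P\not\equiv0$ be a real polynomial on $\mathbb R^2$ of degree at most $n$, and let $B$ be a disc of radius $r$. The $\theta$-neighborhood of $\{P=0\}\cap B$ has area at most $C(n\theta r+n^2\theta^2)$, with $C$ absolute.
- **Davies [12].** Every measurable planar set of finite area is contained in a union of full lines that has the same area.

## A Ray Counting and the True Surface

### A.1 Proof of Proposition 1

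Fix $u$. A point $p\notin S$ lies on $\ell(u,v)$ exactly when $Z_p(u)\ne0$ and $v=v_p(u)$. The map $p\mapsto v_p(u)$ has differential $(dp'-v_p(u)\,dz)/Z_p(u)$. On a plane with unit normal $n_p$, its Jacobian is $|n_p\cdot(v_p(u),1)|/Z_p(u)^2$. Apply the area formula on $U\setminus S$ to the function $F(p,u)\rho(u,v_p(u))$, and then integrate in $u$. ∎

### A.2 Proof of Proposition 2

For the upper bound, use $T(u)$ plus the SH truncation of $R(u,\cdot)$. The squared $L^2(\mathbb S^2)$ error is at most $M^2(1+L(L+1))^{-s}$. The density $\rho$ is bounded, and $dv$ is comparable to spherical measure on $K$. This gives the claim.

For the converse, choose $(L+1)^2+1$ disjoint caps of radius $c/(L+1)$ inside $\{\hat v:v\in K\}$. Put a copy of one smooth bump, scaled to that radius, on each cap. Since $\dim\mathcal V_L=(L+1)^2$, some nonzero combination $R$ of the bumps is orthogonal to $\mathcal V_L$ in $L^2(K,dv)$.

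The supports are disjoint, so $\|R\|_{H^n}\le C(L+1)^n\|R\|_{L^2}$ for a fixed even integer $n>s$. Interpolation gives $\|R\|_{H^s}\le C(L+1)^s\|R\|_{L^2}$.

Normalize $\|R\|_{H^s}$ to a small constant. Since $s>2$, Sobolev embedding gives $|R|\le1/4$ and Assumption 1 with $M=1$. On the wall, $u$ and $v$ are independent. Hence $A(L)=\mathbb ER^2\ge c(L+1)^{-2s}$. ∎

## B Parallax and Lower Bounds

### B.1 Proof of Lemma 1

On $\Omega_p$,
$$\big||Z_p(u)|-D(p)\big|\le\kappa|u-p'|\le\kappa V'|Z_p(u)|,$$
which gives the first claim. For the second, use the identity
$$Z_p(u)\big(v_p(u)-v_p(u')\big)=(u'-u)+\big(f(u)-f(u')\big)v_p(u').$$
The last term has norm at most $\kappa V'|u-u'|$. ∎

It follows that $\Omega_p$ lies in a disc of radius $CD(p)$, and that $v_p|_{\Omega_p}$ has a $CD(p)$-Lipschitz inverse. Thus, for $F\ge0$,
$$\int_{\Omega_p}F(v_p(u))\,du\le CD(p)^2\int_{|v|\le V'}F(v)\,dv.\tag{3}$$

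### B.2 Proof of Lemma 2

It suffices to treat one channel. The claim is trivial if $h$ is constant or $L\theta\ge1$. So assume that $h$ is nonconstant and $\theta<1/L\le1$.

By the intermediate value theorem, $\operatorname{osc}(\bar h;B(v,\theta))$ is the length of the set of $\chi\in(0,1)$ that $h$ attains on $B(v,\theta)$. By Fubini, it suffices to prove the following for each $\chi$: the slopes $|v|\le V'$ within distance $\theta$ of $\{h=\chi\}$ have area at most $CL\theta$.

Since $h$ is a polynomial of degree at most $L$ in $\hat v$,
$$(1+|v|^2)^{L/2}(h(v)-\chi)=P_1(v)+\sqrt{1+|v|^2}\,P_2(v),$$
where $\deg P_1\le L$, $\deg P_2\le L-1$, and $P_1,P_2$ are not both zero. The level set lies in the zero set of $P_1^2-(1+|v|^2)P_2^2$. This polynomial has degree at most $2L$. It is nonzero because $1+|v|^2$ is not the square of a rational function.

Wongkew's bound in the disc of radius $V'+1$ gives area at most $C(L\theta+L^2\theta^2)\le CL\theta$. ∎

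### B.3 Proof of Lemma 3

Write $D=D(p)$ and $\theta=2\pi/(kD)$, so that $|Q|=\theta^2D^2$. By Lemma 1, the weight $\rho/Z_p^2$ is at most $C/D^2$ and has integral at most $C$. We may therefore assume that $\theta$ is below a small constant.

Call a cell *active* if it contains a point $u_Q$ with $v_Q:=v_p(u_Q)\in K$. Only active cells contribute. On such a cell $|Z_p|\ge D/4$, so Lemma 1 gives $|v_p(u)-v_Q|\le12\theta$. Hence every active cell lies in $\Omega_p$, and there are at most $C\theta^{-2}$ of them.

Define
$$e(u)=I^*(u,v_p(u))-\bar h(v_p(u)),\qquad \eta_Q=\sup_{u\in Q}\big|e(u)-\big(I^*(u,v_Q)-\bar h(v_Q)\big)\big| .$$
For every $u\in Q$, Assumption 1 gives
$$\eta_Q\le12M\theta+\operatorname{osc}\big(\bar h;B(v_p(u),24\theta)\big).$$
Average this over $Q$ and sum over the active cells. By (3) and Lemma 2,
$$\sum_{Q\text{ active}}\theta^2\eta_Q\le C(L+1)\theta.\tag{4}$$

Clipping does not increase the distance to $I^*$. A match within $\delta$ therefore forces $|I^*(u,v_Q)-\bar h(v_Q)|\le\delta+\eta_Q$. By Assumption 2, the points of $Q\cap G$ where this holds occupy a fraction of $Q$ that is at most
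$$\min\{1,\Lambda(\delta+\eta_Q)^d\}\le C(\delta^d+\eta_Q).$$
The integral in the lemma is thus at most $C\sum_Q\theta^2(\delta^d+\eta_Q)$. By (4), this is at most $C(\delta^d+(L+1)\theta)$. ∎

### B.4 Proof of Proposition 4

Keep the notation of B.3, with $h=g(p,\cdot)$. The proof of (4) did not use Assumption 2.

Suppose first that $\theta$ is small. Since $\rho$ is Lipschitz and $D\le2H$, the weight $W_p$ oscillates by at most $C\theta/D^2$ on an active cell. Replace $W_p$ by $W_p(u_Q)$, and replace $e$ by $I^*(u,v_Q)-\bar h(v_Q)$. This gives
$$\int_Q\varphi(e)W_p\,du\ge\varphi_0\int_QW_p\,du-C\theta^2(\theta+\eta_Q).$$
Summing and using (4), we obtain
$$\int\varphi(e)W_p\,du\ge\varphi_0\int W_p\,du-C(L+1)\theta .$$
For larger $\theta$ this inequality is trivial, because $\int W_p\le C$.

Integrate over $\{p\in U:D(p)\ge(1-\kappa V')\Delta\}$ and apply Proposition 1. Since $U$ is a single sheet, the left side integrates to at most $\mathbb E\varphi(I^*-\bar I)$. By Lemma 1, $\int W_p\,du$ integrates to at least $\beta_U(\Delta)$. ∎

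## C Constructing the Billboards

### C.1 A Perron-tree estimate

In the $(x,z)$-plane, the *shadow at slope $t$* is the image under $(x,z)\mapsto x-tz$. Take slopes $\tau_i=\tau_0+i\gamma$ and heights $0<b_i\le b2^{-i}$. Consider the points
$$\sum_{i=0}^{n-1}\epsilon_ib_i(\tau_i,1),\qquad\epsilon\in\{0,1\}^n.\tag{5}$$
Their shadows are $\sum_i\epsilon_ix_i$, where $x_i=b_i(\tau_i-t)$.

Suppose $0\le j<n$ and $|\tau_j-t|\le\gamma$. Fixing the first $j$ digits covers the shadow by $2^j$ intervals, each of length at most
$$\sum_{i\ge j}b2^{-i}(i-j+1)\gamma=4b\gamma\,2^{-j}.\tag{6}$$

### C.2 Proof of Lemma 4

Translate the middle of the slab to $z=0$, and write rays as $\{(y+zv,z)\}$. For a density $\sigma$, put
$$X\sigma(y,v)=\int\sigma(y+zv,z)\,dz .$$
This is the density of the image of $\sigma$ under $p\mapsto p'-zv$.

Let $\mathcal X(\mu)$ be the closure, for convergence in Lebesgue measure on $\mathbb R^2\times K$, of the functions $X\sigma$ with $\sigma\ge0$ continuous, compactly supported in the slab, and of mass at most $\mu$. Sums and positive multiples of such functions lie in the classes with the corresponding masses. Concentrating $\sigma$ near $z=0$ shows that $\mathbf 1_{Y'}(y)\in\mathcal X(|Y'|)$ for every square $Y'$.

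**Step 1: a kernel for one strip of slopes.** Let $\Gamma$ be a closed strip in the $v$-plane. After a rotation, $\Gamma=\{\tau^-\le v_1\le\tau^+\}$. Fix $\eta>0$. We construct continuous probability densities $\nu_n$ on $\mathbb R^3$, supported in a fixed ball, with two properties:

- If $\operatorname{dist}(v,\Gamma)\ge\eta$, then $X\nu_n(\cdot,v)\le C'$.
- If $v\in\Gamma\cap K$, then the support of $X\nu_n(\cdot,v)$ has area at most $C'/n$.

Here $C'$ may depend on $\Gamma$ and $\eta$, but not on $n$.

In (5), take $\tau_0=\tau^-$, $\gamma=(\tau^+-\tau^-)/n$ and $b_i=(2+2\gamma/\eta)^{-i}$. Choose the digits uniformly at random. Add $2\xi b_n(\tau_n,1)$, where $\xi$ is independent and uniform on $[0,1]$.

Suppose $t$ is at distance at least $\eta$ from $[\tau^-,\tau^+]$. Then $x_0,\dots,x_n$ have a common sign and $|x_{i+1}|\le|x_i|/2$. Therefore
$$\sum_{j<i<n}|x_i|+2|x_n|\le|x_j|\qquad(j<n).$$
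So the $2^n$ shadow intervals have disjoint interiors. The shadow of our random point then has density at most
$$\frac{2^{-n}}{2|x_n|}\le\frac{(1+\gamma/\eta)^n}{2\eta}\le\frac{e^{(\tau^+-\tau^-)/\eta}}{2\eta}.$$

If instead $t\in[\tau^-,\tau^+]$, choose $j<n$ with $|\tau_j-t|\le\gamma$. Then $2|x_n|\le2\gamma2^{-j}$. By (6), the shadow is covered by $2^j$ intervals of total length at most $6\gamma$.

Append an independent second horizontal coordinate, uniform on $[0,1]$. Then convolve with a continuous probability density supported in a ball of radius $2^{-n}/n$. These operations preserve the density bound and give the support bound, so the result is the required $\nu_n$.

**Step 2: deleting a strip without adding mass.** We claim that $F\in\mathcal X(\mu)$ implies $F\,\mathbf 1_{v\notin\Gamma}\in\mathcal X(\mu)$. It suffices to treat $F=X\sigma$ with $\int\sigma=\mu>0$. Draw $p_1,\dots,p_N$ independently from $\sigma/\mu$, and set
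$$\sigma'(p)=\frac\mu N\sum_{i=1}^Nr^{-3}\nu_n\Big(\frac{p-p_i}r\Big).$$
This density has mass $\mu$. For small $r$, it is supported in a fixed compact subset of the slab.

As $r\to0$, the mean of $X\sigma'$ tends to $X\sigma$, uniformly in $y$, $v\in K$ and $n$. If $\operatorname{dist}(v,\Gamma)\ge\eta$, the variance of $X\sigma'(y,v)$ is at most $(\mu C'r^{-2})^2/N$. If $v\in\Gamma\cap K$, the support of $X\sigma'(\cdot,v)$ has area at most $Nr^2C'/n$. The remaining slopes in $K$ have area $O(\eta)$.

Choose $\eta$ small, then $r$ small, then $N$ large, and finally $n$ large. Some realization of $X\sigma'$ is then as close in measure to $F\,\mathbf 1_{v\notin\Gamma}$ as we wish.

**Step 3: arbitrary sets of rays.** Let $K_0\subset K$ be compact. By Davies' theorem, $K_0$ is covered by lines that lie in an open set $O$ with $|O\setminus K_0|$ arbitrarily small. Each of these lines has a closed strip around it whose intersection with $K$ lies in $O$. By compactness, finitely many of the strips cover $K_0$.

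Apply Step 2 to each strip, and let $|O\setminus K_0|\to0$. This gives
$$\mathbf 1_{Y'}(y)\,\mathbf 1_{K\setminus K_0}(v)\in\mathcal X(|Y'|).$$
By inner regularity, the same holds for every measurable $K_0\subset K$.

Any measurable $E\subset Y\times K$ is a limit in measure of sets $\bigcup_iY_i\times E_i$, where the squares $Y_i$ partition $Y$. Summing over $i$ gives
$$\mathbf 1_E\in\mathcal X(|Y|).\tag{7}$$

**Step 4: opaque squares.** For each $v$, the change of variable from $u$ to $y$ is bi-Lipschitz. Thus $\mathbb P$ is absolutely continuous in $(y,v)$. By (7), we can choose $\sigma$ of mass $\mu\le2|Y|$ with
$$\int\big|e^{-X\sigma}-e^{-2\cdot\mathbf 1_E}\big|\,d\mathbb P<\varepsilon/2 .$$
If $\mu=0$, use the empty screen. Otherwise, place $N$ horizontal squares of area $\mu/N$, with centers drawn independently from $\sigma/\mu$.

A given ray meets one specified square with probability $(X\sigma(y,v)+o(1))/N$. Its probability of missing all of them therefore tends to $e^{-X\sigma(y,v)}$ as $N\to\infty$. Dominated convergence completes the proof. ∎

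### C.3 Proof of Proposition 5

Set $m_0=4|Y|$, and let $n\ge0$ be maximal with $4|Y|2^{nd}\le m$. Build stages $j=n,n-1,\dots,1$ from front to back.

At stage $j$, partition $[0,1]^d$ into $2^{jd}$ cubes of side $2^{-j}$. For each cube, take a screen from Lemma 4 for the rays whose true color lies in that cube. Paint the screen with the center of the cube. All screens are independent and occupy disjoint subslabs.

Behind them, as stage $0$, place a full horizontal copy of $Y$ painted with the center of $[0,1]^d$. It meets every training ray. The total area is at most $4|Y|2^{nd}\le m$.

For a fixed ray, the expected squared error is a multilinear function of finitely many miss probabilities, with coefficients bounded uniformly over rays. As $\varepsilon\to0$, its $\mathbb P$-integral therefore tends to the value obtained with the ideal probabilities $e^{-2\cdot\mathbf 1_E}$.

With those probabilities, a ray reaches stage $j$ with probability $e^{-2(n-j)}$. If it stops there, its squared error is at most $d4^{-j}$. The limiting expected loss is thus at most
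$$d\sum_{j=0}^ne^{-2(n-j)}4^{-j}\le\frac{d\,4^{-n}}{1-4e^{-2}}\le Cm^{-2/d}.$$
For small $\varepsilon$, some realization has loss at most twice this bound. ∎

### C.4 Proof of Proposition 6

**Step 1: a blind.** Fix $t_0\in[-V,V]$ and $w>0$. In (5), take
$$\tau_0=t_0+2w,\qquad\gamma=4V/n,\qquad b_i=\frac{2^{-i}}{\tau_i-t_0}.$$
Attach to each point a horizontal segment of length $2^{1-n}$ extending to the right. The total length is at most $2$.

Suppose $t\in[t_0,t_0+w]$. The numbers $2^ix_i=1-(t-t_0)/(\tau_i-t_0)$ are nondecreasing and lie in $[1/2,1]$. Hence
$$\sum_{j<i<n}x_i+2^{1-n}\ge x_j\qquad(j<n).$$
By downward induction on $j$, the shadow is a single interval starting at $0$. Its length is at least $2x_0\ge1$.

Suppose instead that $t\in[t_0+2w,V]$. Take $j=\lfloor(t-\tau_0)/\gamma\rfloor\le n/2$. By (6) with $b=1/(2w)$, the shadow has length at most $2\gamma/w+2^{1-n/2}$. This tends to zero as $n\to\infty$.

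The height of the figure is bounded independently of $n$. Shrink it to fit a prescribed slab. Repeat it horizontally so that the shrunken copies of $[0,1]$ tile the first side of $Y$, and extend it across the second side. The resulting *blind* has area at most $2|Y|$. It stops every training ray with $v_1\in[t_0,t_0+w]$. The rays with $v_1\ge t_0+2w$ that it stops have probability tending to zero.

**Step 2: stacking.** Let $N=\lfloor m/(2|Y|)\rfloor$ and $w=2V/N\le C/m$. Stack blinds for $t_0=-V,-V+w,\dots,V-w$ from front to back, in disjoint subslabs of $\{-2\Delta<z<-\Delta\}$.

Every training ray is stopped no later than the blind for its own slope interval. Outside an exceptional set whose probability tends to zero as $n\to\infty$, the first blind it meets therefore has $v_1\in[t_0,t_0+2w]$.

**Step 3: painting.** On this range of slopes, put
$$\xi=\frac{\hat v_1-t_0\hat v_3}{2w}\in[0,1],\qquad\zeta=\hat v_3\in\big[(1+V^2)^{-1/2},1\big].$$
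A point $(p',z)$ of the blind must emit
$$\tfrac12+\tfrac14\sin k(p_1'-zv_1)=\tfrac12+\tfrac14\operatorname{Im}\big(e^{ik(p_1'-zt_0)}\,e^{-2ikzw\,\xi/\zeta}\big).$$

Fix Bernstein ellipses around the two intervals, with the second one excluding $0$. On their product, $e^{-2ikzw\xi/\zeta}$ is holomorphic and bounded by $e^{Ck\Delta w}$. By Cauchy's estimate, its Chebyshev coefficient of bidegree $(j_1,j_2)$ has modulus at most $4e^{Ck\Delta w-c(j_1+j_2)}$. Truncating to $j_1+j_2\le L$ leaves an error of at most $Ce^{Ck\Delta w-cL}$.

Both $\xi$ and $\zeta$ are linear in $\hat v$, so the resulting color lies in $\mathcal V_L$. These colors are bounded on the whole sphere independently of $n$. The exceptional rays therefore contribute a loss that tends to zero, and a large $n$ gives the claim. ∎

## D Proof of Theorem 2

**The inequality.** The weights sum to one, so
$$\mathbb E\sum_{i\ge0}w_i|h_i-I^*|^2=\mathcal J+\mathrm{Var}.$$
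The terms with $|h_i-I^*|>\delta$ therefore carry expected weight at most $(\mathcal J+\mathrm{Var})/\delta^2$.

For the other terms, let $p=(p',z_i)$ be the point where $\ell$ crosses the plane $z=z_i$. Since $\operatorname{dist}(\mu_i,\ell)\ge|p'-\mu_i'|/\sqrt{1+V^2}$,
$$w_i\le\alpha_i\le o_i\exp\Big(-\frac{|p'-\mu_i'|^2}{2(1+V^2)r_i^2}\Big).$$
The right side has integral $2\pi(1+V^2)o_ir_i^2$ over that plane.

The proof of Proposition 1 applies equally to a full plane. Apply it with this weight, restricted to $D(p)\ge c\Delta$, and use Lemma 3 with $h=h_i$. After summing over $i$, the terms with $|h_i-I^*|\le\delta$ contribute at most
$$Cm\Big(\delta^d+\frac{L+1}{k\Delta}\Big).$$
Optimize over $\delta$ as in Proposition 3.

**The variance term is necessary.** Take the sinusoidal wall with $R=0$, a white background, and the slab $\{-2\Delta<z<-\Delta\}$. Use the ray coordinates of C.2. The function $F=-\hat v_3\log I^*$ on $Y\times K$ has values in $[0,2]$. It is the uniform limit of $\frac2n\sum_{j=1}^n\mathbf 1_{\{F\ge2j/n\}}$. By (7), there is a continuous $\sigma$ in the slab, of mass at most $2|Y|$, for which $e^{-X\sigma/\hat v_3}$ is arbitrarily close to $I^*$ in $L^2(\mathbb P)$.

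Partition the support of $\sigma$ into small pieces $E_i$. In each piece, center a black isotropic Gaussian with standard deviation $r$ and opacity $o_i=(2\pi r^2)^{-1}\int_{E_i}\sigma$. First let the pieces shrink, so that $\max_io_i\to0$, and then let $r\to0$.

In this limit, $\sum_i\alpha_i(\ell)$ tends to the arc-length integral of $\sigma$ along $\ell$, which is $X\sigma/\hat v_3$. Hence $I=\prod_i(1-\alpha_i)$ tends to $e^{-X\sigma/\hat v_3}$.

Thus $\mathcal J$ can be made arbitrarily small with $L=0$ and $\sum_io_ir^2\le|Y|/\pi$. Meanwhile, the left side of the inequality tends to $\mathbb E[\mathbf 1_G(1-I^*)]\ge1/12$. For large $k\Delta$, this contradicts the inequality with $\mathrm{Var}$ omitted. ∎
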